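# Local grand couplings of the colouring dynamics need about 2Δ colours on random regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study couplings of the heat-bath Glauber dynamics on proper $q$-colourings in which all copies update the same vertex, using only the colours in its closed neighbourhood and fresh shared randomness. The update rule is otherwise arbitrary. It may vary with the vertex and the time, and it need not treat the colours alike. Let $\Delta$ be large and at most $\exp((\ln n)^{1/3})$, and let $(1+\epsilon)\Delta\le q\le(2-\epsilon)\Delta$. We show that on almost every $\Delta$-regular graph with $n$ vertices, every such coupling needs $\exp(n^{1-o(1)})$ steps to coalesce, although the chain mixes in $O(n\ln n)$ steps. For rules that ignore the order of the neighbours, a superpolynomial bound holds on every regular graph whose degree is at least a large power of $\ln n$ and whose girth is at least a large multiple of $\ln\Delta$. When $\Delta$ is at least a large multiple of $\ln n$, the constant 2 is sharp in both settings.

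## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$, and let $\mathcal Q$ be the set of its proper colourings from $Q=[q]$. A step of the *heat-bath Glauber dynamics* picks a random vertex and gives it a random colour not used by its neighbours. Jerrum [13] proved rapid mixing for $q>2\Delta$. Dyer and Frieze [7] reduced this to about $1.763\Delta$ for graphs of degree $\Omega(\ln n)$ and girth $\Omega(\ln\Delta)$. On such graphs Molloy [16] reached about $1.489\Delta$, and Hayes and Vigoda [9] reached $(1+\epsilon)\Delta$. It is now known that $(1+\epsilon)\Delta$ colours give $O(n\ln n)$ mixing on every graph of large maximum degree [3], and that $\Delta+2$ colours give polynomial mixing [15].

Dyer and Frieze use two couplings. In their Section 3, colours are read from random lists drawn in advance, and a vertex takes the first colour that is available. This *list coupling* moves all colourings at once. In their Section 5, where they pass below $2\Delta$, they switch to the maximal coupling, which inspects the two colourings being coupled. We show that some such switch is unavoidable. Below $2\Delta$ the list coupling fails, and so does every other local way of making the choices in advance.

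Write $\mathcal N(w)$ for the neighbourhood of $w$. For $\xi\in Q^{\mathcal N(w)}$, let $A(\xi)$ be the set of colours not occurring in $\xi$. A *rule* at $w$ is a random function $f:Q\times Q^{\mathcal N(w)}\to Q$ such that $f(z,\xi)$ is uniform on $A(\xi)$ for each fixed $(z,\xi)$. A *local coupling* is a family of independent rules $f_{w,t}$, for $w\in V$ and $t\ge1$. At step $t$ we choose $w$ uniformly and independently of everything else, and in every colouring $x$ we replace $x(w)$ by $f_{w,t}(x(w),x|_{\mathcal N(w)})$. The coupling is *anonymous* if no rule is affected by permuting the coordinates of $\xi$. For example, any coupling that looks only at the set of available colours is anonymous.

Fix $0<\epsilon<1/2$. Our lower bounds concern the range
$$(1+\epsilon)\Delta\le q\le(2-\epsilon)\Delta. \tag{1}$$
In both, $X_t$ and $Y_t$ are coupled copies, $X_0$ is uniform on $\mathcal Q$, and $Y_0$ is any fixed element of $\mathcal Q$.

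**Theorem 1.1** *There are constants $\Delta_0(\epsilon),c(\epsilon)$ such that, if $\Delta_0\le\Delta\le\exp((\ln n)^{1/3})$, a uniformly random $\Delta$-regular graph has the following property with probability tending to 1 as $n\to\infty$. For every $q$ satisfying (1), every local coupling, every $Y_0$ and every $t\ge1$,*
$$\Pr(X_t=Y_t)\le t\exp\left(-n/\Delta^{c\ln\Delta}\right).$$

For fixed $\Delta$, the coalescence time is therefore $e^{\Omega(n)}$.

**Theorem 1.2** *There are positive constants $c_1,c_2,c_3$, depending on $\epsilon$, such that the following holds for large $n$. Let $G$ be $\Delta$-regular with $\Delta\ge(\ln n)^{c_1}$ and girth $g\ge c_2\ln\Delta$. For every $q$ satisfying (1), every anonymous local coupling, every $Y_0$ and every $t\ge1$,*
$$\Pr(X_t=Y_t)\le t\exp\left(-\Delta^{c_3g}\right).$$

The next theorem shows that 2 cannot be increased. It applies to the graphs of Theorem 1.2, and to those of Theorem 1.1 when $\Delta\ge c_4\ln n$.

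**Theorem 1.3** *There are constants $c_4(\epsilon),c_5(\epsilon)$ such that the following holds for large $n$. Suppose that $\Delta\ge c_4\ln n$, that every ball of radius $c_5\ln\Delta$ in $G$ spans at most one circuit, and that $q\ge(2+\epsilon)\Delta$. Under the list coupling, any two colourings meet within $O(n\ln n)$ steps, and all colourings coalesce within $O(n^2\ln q)$ steps, each with probability at least $1-n^{-2}$.*

**Exact Sampling:** Coupling from the past [17] stops only when a composition of update maps is constant. By Theorem 1.1, it takes $\exp(n^{1-o(1)})$ steps on these random graphs with any local coupling, however coalescence is detected.

The closest earlier result we know is that of Ding, Liu, Yin and Zhou [6], following work on bounding chains in [11, 2, 12]. They give an exact sampler for $q\ge(2.5+o(1))\Delta$. For $q<2.5\Delta-1$, they exhibit a configuration of bounding lists at which no bounding chain contracts in one step. This limits a way of certifying coalescence, but does not bound the coalescence time. They ask whether fast coalescence of grand couplings needs stronger conditions than rapid mixing. Theorem 1.1 answers this for local couplings.

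Our theorems do not cover rules that adapt to earlier random choices, as those of [2, 6, 12] do. Some restriction of this kind is necessary, since the maximal coupling in [7] is adaptive. We leave open the cases of rules that see the whole colouring, and of non-anonymous rules on the graphs of Theorem 1.2.

The list rule is the MinHash strategy for correlated sampling, which Bavarian et al. [1] proved optimal in a worst-case sense. Here the sets are dense and random, and a rule can also influence which pairs of colours will disagree later. The main step, Lemma 3.2, deals with this by measuring disagreements in a metric adapted to the coupling. The remaining ingredients are adaptations of known ideas. Kumar and Ramesh [14] used a drift away from the diagonal to rule out couplings of a chain on matchings. Local uniformity comes from [7, 16, 8], and its use for a stationary copy comes from [10]. Theorem 1.3 is a short application of these last ideas.

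## 2 Basic Model

Unless stated otherwise, $G$ is $\Delta$-regular and (1) holds. We assume that $\Delta$ is large. Asymptotic notation refers to $\Delta\to\infty$, uniformly over graphs and rules. Put
$$\lambda=2-\epsilon/4,\qquad \mu=2-\epsilon/2,\qquad \Lambda=\Delta^\eta,\qquad M=q/\Lambda,$$
where the constant $\eta=\eta(\epsilon)\in(0,1/2]$ is chosen in section 3. Fix a vertex $w$ and a rule $f$ at $w$.

**Experiment**

Choose $z\in Q$ uniformly. Given $z$, choose $\xi_v,\xi'_v$ $(v\in\mathcal N(w))$ independently and uniformly from $Q\setminus\{z\}$. Draw $f$ independently of these choices.

We abbreviate $f(z,\xi)$ to $f(\xi)$. Let $\xi^u$ be $\xi$ with $\xi_u$ replaced by $\xi'_u$, and let $\xi^{uv}$ have two such replacements. The *influence* of $u\in\mathcal N(w)$ is $I_u=\Pr(f(\xi)\ne f(\xi^u))$. We call $u$ *quiet* if $I_u\le\Lambda^2/q$.

For a given $u$, the *environment* is $\omega=(z,(\xi_v)_{v\ne u})$. Let $B=Q\setminus\{\xi_v:v\ne u\}$ and $m=|B|$, so $m>q-\Delta$. For $a\in Q$, let $F(a)$ be the value of $f$ when the coordinate $u$ is set to $a$. Given $\omega$, it is uniform on $B\setminus\{a\}$. Write $F_*=F(\xi_u)=f(\xi)$. The law of $(z,\xi)$ is invariant under permutations of the colours. So, whatever the rule,
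$$\mathbf E\left[\frac{q\,1_{a\in B}}{m}\right]=1,\qquad \Pr(f(\xi)\in Z)=\frac{|Z|}{q}\quad(Z\subseteq Q). \tag{2}$$

For a function $d$ on $Q\times Q$, define
$$d^\omega(a,b)=q\,\mathbf E[d(F(a),F(b))\mid\omega],\qquad Td(a,b)=\mathbf E\min\{M,d^\omega(a,b)\}.$$
Thus $d^\omega(a,b)/q$ is the expected cost at $w$ of a disagreement $(a,b)$ at $u$. The truncation at $M$ is needed for concentration.

Let $\mathbf 1$ be the discrete metric on $Q$. A metric $d$ is *admissible* if $\mathbf 1\le d\le M\mathbf 1$. Let $\bar d$ denote its average over $Q\times Q$.

**Lemma 2.1** *Let $d$ be admissible.*

*(a) $Td$ is admissible. If $d\ge L\mathbf 1$ for a constant $L$, then $Td\ge L\mathbf 1$.*

*(b) $Td\ge(\bar d/25)\mathbf 1$.*

*(c) If $u$ is not quiet, then $\overline{Td}\ge\Lambda/2$.*

**Proof:** (a) Averaging and truncation preserve the triangle inequality. Let $a\ne b$. Since $F(a)\ne a$, we have $d^\omega(a,b)\ge qL\Pr(F(b)=a\mid\omega)\ge qL1_{a\in B}/m$. The last expression is at most $M$, so (2) gives $Td(a,b)\ge L$. Taking $L=1$ proves admissibility.

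(b) If $a\in B$ and $b\notin B$, the triangle inequality gives
$$d^\omega(a,b)\ge q\,\mathbf E[d(a,F(a))-d(a,F(b))\mid\omega]=\frac{q}{m(m-1)}\sum_{c\in B}d(a,c)\ge\frac1q\sum_{c\in B}d(a,c).$$
The last expression is at most $M$. Put $p=e^{-\Delta/q}\in[e^{-1},e^{-1/2}]$. For distinct $a,b,c$, we have $\Pr(a,c\in B,\ b\notin B)=p^2(1-p)+o(1)>1/12$. Also $q^{-1}\sum_c d(a,c)\ge\bar d/2$, by the triangle inequality. Omitting the term $c=b$, we obtain $Td(a,b)\ge(\bar d/2-1/\Lambda)/12\ge\bar d/25$.

(c) We have $\min\{M,d^\omega(a,b)\}\ge M\Pr(F(a)\ne F(b)\mid\omega)$. Averaging over $a,b\ne z$ gives $\overline{Td}\ge M(1-1/q)^2I_u\ge\Lambda/2$. □

For the list rule, $a$ and $b$ each cause a disagreement with probability about $1/q$, so $T\mathbf 1=(2+o(1))\mathbf 1$. Summing over the $\Delta$ neighbours of $u$ suggests a threshold at $q=2\Delta$. However, a rule that favours one colour can do better for a chosen neighbour.

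**Example.** Fix $u$ and a colour $h$. If $h\notin B$, use the list rule. Otherwise choose $c$ uniformly from $B\setminus\{h\}$. For $a\in B$, put $F(a)=c$, except that $F(c)=h$. Toss one coin with success probability $1/m$, and for all $a\notin B$ put $F(a)=h$ on success and $F(a)=c$ on failure. This is a rule.

Let $d(a,h)=\tau=0.55$ for $a\ne h$, and let all other nonzero distances be 1. For distinct $a,b\ne h$,
$$Td(a,b)\le 2\tau p(2-p)+2(1-p)+o(1),\qquad Td(a,h)\le\tau+1-p+o(1).$$
When $q\sim1.9\Delta$, this gives $Td\le1.75\,d$. If one rule achieved this for all neighbours at once, disagreements would have growth factor at most $1.75\Delta/q<1$. We must show that this cannot happen.

## 3 Lower bounding the growth of a disagreement

The example sends much of the displaced probability to a very small set of colours. The first lemma shows that a rule cannot do so for many quiet neighbours.

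**Lemma 3.1** *Let $K\ge1$, and let the sets $\Gamma(a)\subseteq Q$ satisfy $|\Gamma(a)|\le K$ and $c\in\Gamma(a)\Leftrightarrow a\in\Gamma(c)$. For every $Z\subseteq Q$,*
$$\sum_{u\text{ quiet}}\ \sum_{a\in Q}\Pr\big(a\ne z,\ F_*\in\Gamma(a),\ F(a)\in Z\big)\le2qK\Lambda\sqrt{|Z|/q}.$$

**Proof:** The inner sum equals $(q-1)\Pr(f(\xi)\in\Gamma(\xi'_u),\ f(\xi^u)\in Z)$. Exchanging $\xi_u$ and $\xi'_u$, the double sum becomes $(q-1)\mathbf E[N1_{f(\xi)\in Z}]$, where
$$N=|\{u\text{ quiet}:f(\xi^u)\in\Gamma(\xi_u)\}|.$$
Given $z$, the colour $\xi_u$ is independent of $(f,\xi^u,\xi')$. Hence $\mathbf E[N]\le\Delta K/(q-1)\le K$.

If distinct $u,v$ are both counted by $N$, then one of the following occurs:

(i) $f(\xi^{uv})\in\Gamma(\xi_u)\cap\Gamma(\xi_v)$;

(ii) $f(\xi^u)\in\Gamma(\xi_u)$ and $f(\xi^{uv})\ne f(\xi^u)$;

(iii) the event (ii) with $u$ and $v$ exchanged.

By the same independence, their probabilities are at most $K^2/(q-1)^2$, $KI_v/(q-1)$ and $KI_u/(q-1)$. Therefore $\mathbf E[N^2]\le K+K^2+2K\Lambda^2\le4K^2\Lambda^2$. Now apply the Cauchy–Schwarz inequality and (2). □

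We next need a property of metrics that can be passed from $d$ to $Td$. Call $d$ *$(r,C)$-spread* if, for every integer $j\ge1$, there is a set $Z\subseteq Q$ with $|Z|\le q\Lambda^{-j}$ such that
$$|\{c\notin Z:d(a,c)<r\}|\le\Lambda^{Cj}\qquad\text{for all }a\notin Z.$$
The metric $\mathbf 1$ is $(1,1)$-spread.

**Lemma 3.2** *For each constant $r\ge1$ and integer $C\ge1$, there is an integer $C'=C'(r,C,\epsilon)$, independent of $\eta$, with the following property. If $d$ is admissible and $(r,C)$-spread, then $Td$ is $(\lambda r,C')$-spread for all but at most $\Delta/\Lambda$ of the quiet neighbours $u$.*

**Proof:** Put $\ell=\lceil16r/\epsilon\rceil$ and $C'=4C(2C+10)^\ell+6$. Fix $j\ge1$. We may assume that $\Lambda^{C'j}<q$, since otherwise the empty set will serve. Put
$$j_l=(2C+10)^l(j+1)\quad(0\le l\le\ell),\qquad K=\Lambda^{Cj_\ell}.$$
Then $K^2\le\Lambda^{(C'-6)j}<q$.

Let $Z_l$ be the union of the sets supplied by the hypothesis for $j_l,\dots,j_\ell$. Thus $Z_0\supseteq\dots\supseteq Z_\ell$ and $|Z_l|\le2q\Lambda^{-j_l}$. Define
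$$\Gamma_l(a)=\{c\notin Z_l:d(a,c)<r\}\quad(a\notin Z_l),\qquad \Gamma_l(a)=\emptyset\quad(a\in Z_l).$$
These sets satisfy the symmetry condition of Lemma 3.1, and have size at most $\Lambda^{Cj_l}\le K$. Write $\Gamma=\Gamma_{\ell-1}$.

*Leaps.* Call $(c,c')$ a *leap for $a$* if $c\in\Gamma_l(a)$ and $c'\in Z_{l+1}$ for some $l<\ell$. Applying Lemma 3.1 for each $l$,
$$\sum_{u\text{ quiet}}\sum_a\Pr\big(a\ne z,\ (F_*,F(a))\text{ is a leap for }a\big)\le\sum_{l<\ell}3q\Lambda^{1-5j_l}\le3\ell q\Lambda^{-5j-4}.$$
Call $a$ *leaky* for $u$ if its term exceeds $1/(q\Lambda)$. The number of quiet $u$ with more than $q\Lambda^{-j-1}$ leaky colours is at most $3\ell q\Lambda^{-4j-2}\le\Delta\Lambda^{-4j-1}$. Discard these neighbours. Over all $j$, at most $\Delta/\Lambda$ are discarded. Fix a quiet $u$ that remains.

*Conflicts.* Say that $a$ and $b$ *conflict* if $\Gamma(a)\cap\Gamma(b)\ne\emptyset$, or if
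$$\Pr(F_*\in\Gamma(a),\ F(b)\ne F_*)>1/(q\Lambda),$$
or if this inequality holds with $a$ and $b$ exchanged. Each colour lies in at most $K$ sets $\Gamma(a)$, so
$$\sum_{a,b}\Pr(F_*\in\Gamma(a),\ F(b)\ne F_*)\le K\big((q-1)I_u+1\big)\le2K\Lambda^2.$$
The added 1 accounts for $b=z$. Hence there are at most $qK^2+4qK\Lambda^3\le5qK^2\Lambda^3$ ordered conflicting pairs.

Let $Z$ consist of $Z_0$, the leaky colours, and the colours with more than $5K^2\Lambda^{j+4}$ conflicts. Then $|Z|\le4q\Lambda^{-j-1}\le q\Lambda^{-j}$. Each colour outside $Z$ has at most $5K^2\Lambda^{j+4}\le\Lambda^{C'j}$ conflicts. It remains to show that $Td(a,b)\ge\lambda r$ whenever $a,b\notin Z$ do not conflict.

*Test functions.* Define
$$\chi(c)=\frac1\ell\,|\{0\le l<\ell:c\notin Z_l\}|,\qquad \phi_a(c)=\chi(c)\max\{0,r-d(a,c)\}.$$
Then $0\le\phi_a\le r$, $\phi_a(a)=r$, and $\phi_a$ vanishes outside $\Gamma(a)$.

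Suppose that $c\in\Gamma(a)$ and that $(c,c')$ is not a leap for $a$. If $l$ is least with $c\notin Z_l$, then $c\in\Gamma_l(a)$, and so $c'\notin Z_{l+1}$. Thus $\chi(c)-\chi(c')\le1/\ell$. Since $d\ge\mathbf 1$, it follows that
$$\phi_a(c)-\phi_a(c')\le(1+r/\ell)\,d(c,c'). \tag{3}$$

Let $\mathcal E_a$ be the event $F_*\in\Gamma(a)$. Let $\mathcal F_{ab}$ be the event that $\mathcal E_a$ occurs and that either $(F_*,F(a))$ is a leap for $a$ or $F(b)\ne F_*$. Treating the case $z=a$ separately,
$$\Pr(\mathcal F_{ab})\le\frac{2}{q\Lambda}+\frac{K}{q(q-\Delta)}=o(1/q). \tag{4}$$
For every outcome,
$$(1+r/\ell)\,d(F(a),F(b))\,1_{\mathcal E_a}\ge1_{a\in B}\big(\phi_a(F_*)-\phi_a(F(a))\big)-r1_{\mathcal F_{ab}}. \tag{5}$$
Indeed, the right side is nonpositive if $\mathcal E_a$ fails or $\mathcal F_{ab}$ occurs. Otherwise $F(b)=F_*$ and (3) applies.

Given $\omega$, the colour $F_*$ takes each value in $B$ with probability at least $(q-2)/((q-1)m)$. If $a\in B$, then $F(a)$ takes each value in $B\setminus\{a\}$ with probability $1/(m-1)$. So, for $a\in B$,
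$$\mathbf E[\phi_a(F_*)-\phi_a(F(a))\mid\omega]\ge\frac rm\big(1-O(K/q)\big)=(1-o(1))\frac rm.$$

The events $\mathcal E_a$ and $\mathcal E_b$ are disjoint. Adding (5) to the same inequality with $a,b$ exchanged therefore gives
$$d^\omega(a,b)\ge\frac{qr}{1+r/\ell}\left((1-o(1))\frac{1_{a\in B}+1_{b\in B}}{m}-\Pr(\mathcal F_{ab}\mid\omega)-\Pr(\mathcal F_{ba}\mid\omega)\right).$$
The right side is at most $M$, so the inequality survives truncation. By (2) and (4),
$$Td(a,b)\ge\frac{(2-o(1))r}{1+\epsilon/16}\ge\lambda r.$$
□

We now iterate along walks. Choose a constant $k$ with $\lambda^k\ge100\mu^{k+15}$. Put $C_0=1$ and $C_{i+1}=C'(\lambda^i,C_i,\epsilon)$, and finally set $\eta=1/(2C_k)$.

Fix a local coupling, and let $T^t_{uw}$ be the operator $T$ for the rule $f_{w,t}$ and the neighbour $u$. A *timed walk* $W$ of length $j$ is a walk $u_0,\dots,u_j$ in $G$ together with times $t_1<\dots<t_j$. Put
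$$d_W=T^{t_1}_{u_0u_1}\cdots T^{t_j}_{u_{j-1}u_j}\mathbf 1.$$
Call a timed walk of length $k$ *good* if $d_{W'}\ge2\mu^{k+15}\mathbf 1$ for every $W'$ obtained from it by prefixing one or more steps.

**Lemma 3.3** *For any fixed times, a proportion at least $1-k/\Lambda$ of the walks of length $k$ are good. If the coupling is anonymous, all of them are good.*

**Proof:** Generate a uniform walk backwards from $u_k$. Suppose that the metric of the last $i$ steps is $(\lambda^i,C_i)$-spread. By Lemma 3.2, with probability at least $1-1/\Lambda$ the next vertex either is not quiet or gives a $(\lambda^{i+1},C_{i+1})$-spread metric. For an anonymous rule this is certain, since $I_u$ and $T$ do not depend on $u$.

If we meet a vertex that is not quiet, the resulting metric has mean at least $\Lambda/2\ge\lambda^k/2$, by Lemma 2.1(c). Otherwise we end with a $(\lambda^k,C_k)$-spread metric. Taking $j=1$, at most $2q^2/\Lambda+q\sqrt\Delta$ pairs then have distance less than $\lambda^k$, so again the mean is at least $\lambda^k/2$.

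In either case, one further step gives a metric at least $(\lambda^k/50)\mathbf 1$, by Lemma 2.1(b). Lemma 2.1(a) preserves this bound at all later steps. □

Averaging over walks gives the weights used in the rest of the proof.

**Lemma 3.4** *There are deterministic functions $\theta_{u,t},\rho_{u,t}$ on $Q\times Q$, lying between $\mathbf 1$ and $3M\mathbf 1$, such that*
$$\rho_{u,t-1}=\frac1n\theta_{u,t}+\Big(1-\frac1n\Big)\rho_{u,t} \tag{6}$$
*and the following holds. Call $u$* exceptional *at time $t$ unless, for all $a,b$,*
$$\frac1\Delta\sum_{w\in\mathcal N(u)}\mathbf E\min\{3M,\rho^\omega_{w,t}(a,b)\}\ge\mu\,\theta_{u,t}(a,b), \tag{7}$$
*where $\rho_{w,t}^\omega$ is formed with the rule $f_{w,t}$ and the neighbour $u$.*

*(a) If the coupling is anonymous, no vertex is exceptional.*

*(b) If all adjacency eigenvalues of $G$ but the largest have absolute value at most $\Delta^{2/3}$, then at most $16n\Delta^{-10}$ vertices are exceptional at each time.*

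**Proof:** Take a simple random walk from $u$. Give it times with $t_1=t$ and independent gaps, geometric on $\{1,2,\dots\}$ with mean $n$. Let $\zeta^j_{u,t}$ be the expectation of $d_W$ for its first $j$ steps, with $\zeta^0_{u,t}=\mathbf 1$. Put $k'=k+15$ and
$$\theta_{u,t}=\sum_{j=0}^{k'-1}\mu^{-j}\zeta^j_{u,t},\qquad \rho_{u,t}=\sum_{i\ge1}\frac1n\Big(1-\frac1n\Big)^{i-1}\theta_{u,t+i}.$$
Equation (6) is immediate. The stated bounds hold since $\sum_j\mu^{-j}\le3$.

Now $\rho_{w,t}=\sum_{j<k'}\mu^{-j}\mathbf E[d_{W_j}]$, where $W_j$ is the $j$-step continuation of a walk whose step into $w$ has time $t$. For each $\omega$, the quantity $\sum_{j<k'}\mu^{-j}\mathbf E_{W_j}\min\{M,d^\omega_{W_j}(a,b)\}$ is at most both $3M$ and $\rho^\omega_{w,t}(a,b)$. So the left side of (7) is at least the value at $(a,b)$ of
$$\sum_{j=0}^{k'-1}\mu^{-j}\zeta^{j+1}_{u,t}=\mu\big(\theta_{u,t}-\mathbf 1+\mu^{-k'}\zeta^{k'}_{u,t}\big).$$
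Thus (7) holds whenever the last $k$ of the $k'$ steps form a good walk with probability at least $1/2$. This proves (a).

For (b), let $h(v)$ be the probability that these $k$ steps are not good, given $u_{15}=v$. By Lemma 3.3, its mean $\bar h$ is at most $1/4$. If $P$ is the transition matrix of the walk, an exceptional $u$ has $P^{15}h(u)>1/2$. The number of such $u$ is at most $16\|P^{15}(h-\bar h)\|_2^2\le16n\Delta^{-10}$. □

## 4 Concentration

We now compare a uniform colouring with the Experiment. The first two lemmas need only maximum degree $\Delta$ and $(1+\epsilon)\Delta\le q\le4\Delta$.

Decay of correlations on trees is known in a much sharper range of $q$ [4], but we need a rate that is uniform in $\Delta$. The proof below combines a change of variables like that of [4] with the inequality behind Lemma 2.1 of [7].

**Lemma 4.1** *There is a constant $c_0(\epsilon)$ such that, with $R=\lceil c_0\ln\Delta\rceil$, the following holds. Take a rooted tree in which each vertex has at most $\Delta-1$ children, and fix the colours at some depth $h\ge R-2$. In a uniform proper colouring of the levels above, the root has each colour with probability $(1\pm\Delta^{-2})/q$.*

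**Proof:** Let $\nu$ be the law of the root, and $\nu_i$ the law of its $i$th child within that child's own subtree. Then $\nu(c)\propto\prod_i(1-\nu_i(c))$. Let $\upsilon$ be uniform on $Q$, and put $\delta(\nu)=\|\sqrt\nu-\sqrt\upsilon\|_2$.

Suppose that the children are not fixed, so $\nu_i(c)\le\kappa=1/(q-\Delta)$. For $0\le s\le1$, put
$$y_i=(1-s)\sqrt\upsilon+s\sqrt{\nu_i},\qquad \nu^s(c)=\frac1{\mathcal Z}\prod_i(1-y_i(c)^2),\qquad S(c)=\sum_iy_i(c)^2,$$
where $\mathcal Z$ normalises $\nu^s$. Thus $\nu^0=\upsilon$ and $\nu^1=\nu$. Also $y_i(c)^2\le\kappa$ and $\|y_i\|_2\le1$.

The arithmetic–geometric mean inequality gives $\mathcal Z\ge q\exp(-\Delta/(q(1-\kappa)))$. Moreover, $\nu^s(c)S(c)\le S(c)e^{-S(c)}/\mathcal Z\le1/(e\mathcal Z)$. Differentiating in $s$ and using Cauchy–Schwarz,
$$\Big\|\frac{d}{ds}\sqrt{\nu^s}\Big\|_2^2=\operatorname{Var}_{\nu^s}\Big(\sum_i\frac{y_i\dot y_i}{1-y_i^2}\Big)\le\frac1{(1-\kappa)^2}\sum_c\nu^s(c)S(c)\sum_i\dot y_i(c)^2.$$
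The right side is at most $(1+o(1))(\Delta/q)e^{\Delta/q-1}\max_i\delta(\nu_i)^2$. Integrating, $\delta(\nu)^2\le\max_i\delta(\nu_i)^2/(1+\epsilon/2)$.

By induction, $\delta(\nu)^2\le2(1+\epsilon/2)^{1-h}$. Since $|\sqrt{\nu(c)}-q^{-1/2}|\le\delta(\nu)$, the lemma follows for large $c_0$. □

Say that $G$ has *few circuits* if every ball of radius $R$ spans at most one circuit. For a colouring $x$ and $w\in\mathcal N(u)$, let $\omega_{uw}(x)$ record the colours of $w$ and of $\mathcal N(w)\setminus\{u\}$.

**Lemma 4.2** *Let $G$ have few circuits, let $X$ be uniform on $\mathcal Q$, and let $u\in V$. We can omit at most two neighbours of $u$ so that the following holds. Given $X(u)$ and the colours at distance at least $R$ from $u$, the remaining environments $\omega_{uw}(X)$ are independent. The law of each agrees, up to a factor $1+O(1/\Delta)$, with its law in the Experiment conditioned on $z\ne X(u)$.*

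**Proof:** Delete $u$ from the subgraph spanned by its ball of radius $R$. With at most one exception, each component is a tree containing exactly one neighbour of $u$. The exception contains at most two neighbours, and we omit these.

Under the conditioning, the other components are coloured independently. In the one rooted at $w$, let $\nu_v$ be the law of $v$ within its own subtree. The colour $z$ of $w$ has law $\nu_w$ conditioned to avoid $X(u)$. Given $z$, the children $v$ are independent, with laws $\nu_v$ conditioned to avoid $z$. The probability of an environment is therefore a product of at most $\Delta$ factors. By Lemma 4.1, each is $(1+O(\Delta^{-2}))/(q-1)$. □

We return to regular graphs and the range (1). A vertex $u$ that is not exceptional at time $t$ is *bad* for $(x,t)$ unless, for all $a,b$,
$$\frac1q\sum_{w\in\mathcal N(u)}\min\{3M,\rho_{w,t}^{\omega_{uw}(x)}(a,b)\}\ge(1+\epsilon/8)\,\theta_{u,t}(a,b). \tag{8}$$

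**Lemma 4.3** *Let $G$ have few circuits, let $X$ be uniform on $\mathcal Q$, and fix $t$. If $N$ vertices are bad for $(X,t)$, then*
$$\Pr(N\ge y)\le\exp\left(-\frac{y}{2\Delta^{R+3}}\right)\qquad\text{for all }y\ge4ne^{-\sqrt\Lambda}.$$

**Proof:** Fix a non-exceptional $u$ and $a\ne b$. Condition as in Lemma 4.2, and drop the omitted neighbours from the sum in (8). The remaining terms are independent and lie in $[0,3M]$. By (7), their sum has mean at least
$$(1-O(1/\Delta))\big(\Delta\mu\,\theta_{u,t}(a,b)-9M\big)=(1-o(1))\Delta\mu\,\theta_{u,t}(a,b).$$
Here $6M$ pays for the omitted neighbours and $3M$ for the condition $z\ne X(u)$.

Since $\Delta\mu/q\ge1+\epsilon/4$, failure of (8) requires the sum to fall below $1-\epsilon/20$ times its mean. By the Chernoff bound, this has probability $\exp(-\Omega(\Delta/M))=\exp(-\Omega(\Lambda))$. Summing over $a,b$, the vertex $u$ is bad with probability at most $e^{-\sqrt\Lambda}$, whatever the colours at distance at least $R$.

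Partition $V$ into $J=\Delta^{R+3}$ classes, each with pairwise distances greater than $R+2$. Badness depends only on colours within distance 2. So the number $N_i$ of bad vertices in a class $V_i$ satisfies $\mathbf E[e^{N_i}]\le\exp(2|V_i|e^{-\sqrt\Lambda})$. Hölder's inequality gives $\mathbf E[e^{N/J}]\le\exp(2ne^{-\sqrt\Lambda}/J)$, and Markov's inequality completes the proof. □

## 5 Divergence of the dynamics

For $D\subseteq V$, call a pair $(u,w)$ with $u\in D$ and $w\in\mathcal N(u)$ *shared* if $w\in D$ or $w$ has another neighbour in $D$.

**Lemma 5.1** *Let $G$ have few circuits, and let $\Delta^{R+6}\le s\le n/2$. Suppose that*

*(a) every $D$ with $|D|\le s$ has at most $\sqrt\Lambda\,|D|$ shared pairs;*

*(b) at each time, at most $s/(2\Delta^2)$ vertices are exceptional;*

*(c) $ne^{-\sqrt\Lambda}\le s/(8\Delta^2)$.*

*If $X_0$ is uniform and $Y_0$ is fixed, then $\Pr(X_t=Y_t)\le t\exp(-s/\Delta^{R+6})$ for all $t\ge1$.*

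**Proof:** Put $\Psi_t=\sum_u\rho_{u,t}(X_t(u),Y_t(u))$. Let $\tau$ be the first $t$ with $\Psi_t<s/2$. Let $\sigma$ be the first $t$ for which more than $s/(2\Delta^2)$ vertices are bad for $(X_t,t+1)$. Each $X_t$ is uniform, so Lemma 4.3 gives
$$\Pr(\sigma<t)\le t\exp\big(-s/(4\Delta^{R+5})\big). \tag{9}$$

Consider step $t$, conditional on the past. Let $D$ be the set where $X_{t-1}$ and $Y_{t-1}$ differ, with colours $(a_u,b_u)$ at $u\in D$. By (6), the increment $H=\Psi_t-\Psi_{t-1}$ is the sum of
$$\frac1n\sum_{u\in D}(\rho_{u,t}-\theta_{u,t})(a_u,b_u)$$
and the change in $\rho_{w,t}$ at the updated vertex $w$. The first part has absolute value at most $3M|D|/n$. The second has absolute value at most $3M$, and vanishes unless $w$ is in or adjacent to $D$. Hence
$$|H|\le6M,\qquad \mathbf E[H^2]=O(M^2\Delta|D|/n)=o(\Delta^3|D|/n). \tag{10}$$
If $e_w$ denotes the expected weight at $w$ after an update of $w$, then
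$$n\,\mathbf E[H]=\sum_we_w-\sum_{u\in D}\theta_{u,t}(a_u,b_u).$$

Suppose that $t-1<\min\{\tau,\sigma\}$ and $\Psi_{t-1}\le s$. Then $s/(6M)\le|D|\le s$. If $(u,w)$ is not shared, the two copies have the same environment $\omega=\omega_{uw}(X_{t-1})$, and $e_w=q^{-1}\rho^\omega_{w,t}(a_u,b_u)$. Distinct unshared pairs have distinct $w$.

Now apply (8) to each $u\in D$ that is neither bad nor exceptional. Each shared pair costs at most $3M/q=3/\Lambda$, and each bad or exceptional vertex costs at most $6M$. Since $\theta_{u,t}\ge\mathbf 1$,
$$n\,\mathbf E[H]\ge\frac\epsilon8|D|-\frac{3|D|}{\sqrt\Lambda}-\frac{6Ms}{\Delta^2}\ge\frac\epsilon{10}|D|.$$
With $\alpha=\Delta^{-3}$, it follows from (10) that
$$\mathbf E[e^{-\alpha H}]\le1-\alpha\mathbf E[H]+\alpha^2\mathbf E[H^2]\le1.$$

If instead $\Psi_{t-1}>s$, then $e^{-\alpha\Psi_t}\le e^{-\alpha(s-6M)}$. So, until time $\min\{\tau,\sigma\}$, the expectation of $e^{-\alpha\Psi}$ increases by at most $e^{-\alpha(s-6M)}$ per step. Markov's inequality for the stopped process gives
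$$\Pr\big(\Psi_0\ge s,\ \tau\le\min\{t,\sigma\}\big)\le(t+1)e^{-\alpha(s/2-6M)}\le2t\,e^{-s/(4\Delta^3)}. \tag{11}$$

Finally, $\Psi_0<s$ requires $X_0$ to agree with $Y_0$ on at least $n/2$ vertices. This has probability at most $2^n(q-\Delta)^{-n/2}\le2^{-n}$. Since $X_t=Y_t$ implies $\tau\le t$, the lemma follows on adding this to (9) and (11). □

**Proof of Theorem 1.2:** Take $c_1=2/\eta$ and $s=\Lambda^{g/10}$. For large $c_2$, the graph has few circuits and $s/\Delta^{R+6}\ge\Delta^{\eta g/20}$. The Moore bound gives $s\le n/2$. Condition (b) of Lemma 5.1 follows from Lemma 3.4(a). Condition (c) holds because $\sqrt\Lambda\ge\ln n$.

For (a), let $|D|\le s$. For each vertex $w$ with $i\ge2$ neighbours in $D$, arrange these neighbours into $\lfloor i/2\rfloor\ge i/3$ disjoint pairs. These pairs form the edges of a multigraph $G'$ on $D$. A circuit of length $l$ in $G'$ gives a closed non-backtracking walk of length $2l$ in $G$. Thus $G'$ and $G[D]$ both have girth at least $g/2$.

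Put $\kappa=\sqrt\Lambda/5$. If either graph had at least $\kappa|D|$ edges, it would contain a subgraph of minimum degree at least $\kappa$. By the Moore bound, this subgraph would have at least $(\kappa-1)^{g/4-2}>s$ vertices, which is impossible. So the number of shared pairs is at most $2|E(G[D])|+3|E(G')|\le\sqrt\Lambda\,|D|$.

Lemma 5.1 now gives the theorem with $c_3=\eta/20$. □

## 6 Convergence on graphs with few circuits

We prove Theorem 1.3. Here $G$ need not be regular, $q\ge(2+\epsilon)\Delta$, and $c_5$ is chosen so that $G$ has few circuits. Let $A_x(w)$ be the set of colours available at $w$ in $x$. Call $x$ *balanced* if
$$\sum_{w\in\mathcal N(u)}\frac{1_{c\in A_x(w)}}{|A_x(w)|}\le\frac{1-\epsilon/5}{2}\qquad\text{for all }u\in V,\ c\in Q.$$

If $q>4\Delta$, every colouring is balanced. Suppose that $q\le4\Delta$ and that $x$ is uniform. The term for $w$ is at most $1_{c\in B}/(m-1)\le2/q$, in the notation of section 2. By (2), this bound has mean $(1+O(1/\Delta))/q$ in the Experiment. Lemma 4.2 and Hoeffding's inequality show that the sum exceeds $(1+\epsilon/4)\Delta/q$ with probability $e^{-\Omega(\Delta)}$. Since $(1+\epsilon/4)\Delta/q\le(1-\epsilon/5)/2$, a uniform colouring is balanced with probability at least $1-n^{-4}$ when $c_4$ is large.

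Jerrum's coupling, as presented in [7, Section 5], shows that the variation distance from uniform after $t$ steps is at most $n\exp(-\frac{(q-2\Delta)t}{(q-\Delta)n})$. Thus, after $O(n\ln n)$ steps from any start, a copy is balanced at any given time with probability at least $1-2n^{-4}$.

Let $x,y$ be balanced and differ on $D$. An update of $w$ by the list rule leaves a disagreement there with probability at most
$$\frac{|A_x(w)\setminus A_y(w)|}{|A_x(w)|}+\frac{|A_y(w)\setminus A_x(w)|}{|A_y(w)|}.$$
Every colour in $A_x(w)\setminus A_y(w)$ is $y(u)$ for some $u\in D\cap\mathcal N(w)$, and similarly with $x,y$ exchanged. So these probabilities sum over $w$ to at most $(1-\epsilon/5)|D|$.

After the initial period, the disagreement sets of any two copies therefore satisfy
$$\mathbf E|D_{t+1}|\le\Big(1-\frac{\epsilon}{5n}\Big)\mathbf E|D_t|+8n^{-4}.$$
It follows that $\Pr(D_{t_0}\ne\emptyset)\le n^{-2}$ for some $t_0=O(n\ln n)$, uniformly over the starting pair. After $jt_0$ steps the bound is $n^{-2j}$. Taking $j=\lceil n\ln q/\ln n\rceil+1$ and summing over at most $q^{2n}$ pairs proves Theorem 1.3. □

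## 7 Random graphs

It remains to verify the hypotheses of Lemma 5.1 for random regular graphs.

**Lemma 7.1** *Let $\Delta_0\le\Delta\le\exp((\ln n)^{1/3})$, with $\Delta_0$ large. With probability tending to 1, a uniformly random $\Delta$-regular graph has the following properties.*

*(a) Every set of $i\le n/\Delta^4$ vertices spans at most $3i/2$ edges.*

*(b) For any fixed constant $c$, every ball of radius $c\ln\Delta$ spans at most one circuit.*

*(c) All adjacency eigenvalues but the largest have absolute value at most $\Delta^{2/3}$.*

**Proof:** Cook, Goldstein and Johnson [5, Theorem 1.1] show that, for $\Delta=O(n^{2/3})$, these eigenvalues are $O(\sqrt\Delta)$ in absolute value with probability tending to 1. This gives (c).

A standard switching shows that any $j\le n$ specified edges are all present with probability at most $(2\Delta/n)^j$. Indeed, condition on some of them, and let $uv$ be another. In a graph containing $uv$, at least $\Delta n/2$ oriented edges $xy$, other than those conditioned on, allow $uv,xy$ to be replaced by $ux,vy$. Each resulting graph arises at most $\Delta^2$ times. So $uv$ has conditional probability at most $2\Delta/n$.

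Hence (a) fails for a given $i$ with probability at most
$$\Big(\frac{en}{i}\Big)^i\Big(\frac{2i\Delta}{n}\Big)^{3i/2}\le\Big(8\sqrt{i\Delta^3/n}\Big)^i.$$
The base is $o(1)$ for $i\le\ln n$, and at most $1/2$ for all $i\le n/\Delta^4$. So the sum over $i$ tends to zero.

If (b) fails, a breadth-first tree and two further edges give a subgraph with $i=O(\ln\Delta)$ vertices and $i+1$ edges. The expected number of these is at most
$$\sum_{i=O(\ln\Delta)}\Big(\frac{en}{i}\Big)^i\Big(\frac{ei\Delta}{n}\Big)^{i+1}=\frac{\Delta^{O(\ln\Delta)}}{n}=o(1).$$
□

**Proof of Theorem 1.1:** Let $G$ have the properties in Lemma 7.1, so that in particular it has few circuits. Put $s=n/\Delta^5$. For large $n$, we have $\Delta^{R+6}\le s\le n/2$.

Let $D$ be nonempty with $|D|\le s$, and let $D'$ be the set of vertices outside $D$ with at least two neighbours in $D$. Then $|D'|\le3|D|$. Otherwise, $D$ and $3|D|+1$ vertices of $D'$ would span at least $6|D|+2$ edges, contrary to Lemma 7.1(a). Every shared pair is an edge within $D\cup D'$, and this set spans at most $6|D|$ edges. Thus there are at most $12|D|$ shared pairs, which gives condition (a) of Lemma 5.1.

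Condition (b) follows from Lemma 3.4(b), since $16n\Delta^{-10}\le s/(2\Delta^2)$. Condition (c) holds for large $\Delta$. We conclude that, for every local coupling,
$$\Pr(X_t=Y_t)\le t\exp\big(-n/\Delta^{R+11}\big).$$
Since $R=O(\ln\Delta)$, this is the required bound. □
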